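# Towards Competitive Voltage Control in Linearized Grids: An Energy Projection Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A voltage controller must switch capacitor banks without knowing the future load. Liu, Clark, Lee, Bushnell, Kirschen and Poovendran showed how to choose one such action so as to balance voltage deviation against switching cost. We ask how a whole sequence of actions compares with the best schedule in hindsight. We use their lossless model, linearized at a fixed operating point with a diagonally dominant Jacobian, and allow the online controller an extra voltage tolerance $\sigma$.

Suppose that devices are continuous and have equal switching prices per unit of injection. If the hindsight schedule keeps every bus within $\delta$ of its reference, we obtain the competitive ratio $1+2\delta/\sigma$ on every such network, regardless of size, topology, device placement or capacity. No controller guarantees less than $\delta/\sigma-1$. If instead the devices can jointly move a voltage by at most $R\ge4\sigma$, the optimal worst-case ratio is exactly $R/(2\sigma)-1$, for arbitrary prices. For equally priced discrete banks, a ratio independent of the network remains possible when the tolerance exceeds half the largest voltage step, and is in general impossible below that value.

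## 1. INTRODUCTION

Switched capacitors and reactors wear out with use, and fluctuating generation makes them operate more often. The voltage control cost of Liu et al. [12] therefore has two parts: a convex penalty on the voltage deviations, and a charge for each switching operation. Their algorithms approximately optimize this cost for one disturbance, starting from the current configuration.

The controller, however, runs continuously, and each action fixes the starting point of the next. Good single actions need not form a good schedule. Section 5 gives a three-bus network on which exact minimization of each period's cost switches a bank in every period, although one operation would suffice forever.

This paper asks whether a controller without forecasts can switch almost as little as one that knows all future loads. General results on online convex optimization give ratios that grow with the number of devices. We show that the physics of the grid removes this growth.

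The starting point is the diagonal dominance of the Jacobian, which is used in [12] to prove that voltage sensitivities are nonnegative. Together with the symmetry of a lossless network, it has a further consequence. If the controller chooses the correction of least *electrical energy*, the amount of switching is bounded by the Lagrange multipliers of the voltage constraints, even when devices saturate. The energy of the difference from the hindsight schedule then pays for those multipliers.

All results concern the fixed linear model of Section 3. The online controller has a voltage tolerance that the hindsight schedule does not have. The contributions are as follows.

- For continuous devices and a hard voltage limit $\delta$, we give a controller with ratio $\kappa(1+2\delta/\sigma)$. Here $\sigma$ is the tolerance and $\kappa$ is the ratio of the largest to the smallest switching price (Theorem 1).
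- For continuous devices with total voltage range $R\ge4\sigma$ and arbitrary prices, we obtain the ratio $R/(2\sigma)-1$ (Theorem 2).
- We extend both results to discrete banks, using any additional tolerance above half a voltage step. Both extensions depend on $\kappa$ and lose an explicit factor (Theorem 3).
- We prove that the second ratio is exactly optimal in the worst case. For $\kappa=1$, the first is optimal up to a factor that tends to 2 as $\sigma/\delta\to0$ (Theorem 4). We also show that the half step cannot be reduced, that nonnegative sensitivities alone do not give Theorem 1, and that some dependence on $\kappa$ is needed there (Proposition 1).

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 contains the controllers and lower bounds. Section 5 works through two examples, and Section 6 concludes.

## 2. RELATED WORK

The submodular algorithms of [12] treat a single control action. Switching over a horizon has been optimized using forecasts of load and generation [1]. For discrete devices, Zhou et al. [16] use randomized rounding, with a variance bound that grows with the number of devices. We know of no earlier competitive ratio for voltage control with switching costs that is independent of the network.

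With $m$ continuous devices, our problem is a case of convex function chasing [8]. Sellke [13] gives an $O(m)$ ratio in every norm, and Christianson [6] proves that this order is necessary for general convex bodies in every norm. Dimension-free ratios are known for well-conditioned functions with Euclidean movement cost [2]. Penalties with a dead zone or a hard limit are not well conditioned.

The closest result is that of Bhattacharya, Buchbinder, Levin and Saranurak [3]. They chase mixed packing and covering constraints in a weighted $\ell_1$ norm with ratio $O(\epsilon^{-1}\log(m/\epsilon))$, violating the packing constraints by a factor $1+\epsilon$. They also show that a factor $\log m$ is unavoidable for that class. Voltage bands belong to it, and Section 4.7 compares the guarantees.

Several of our tools are borrowed. Giving the online player extra resources goes back to Sleator and Tarjan [14]. The quadratic form of the sensitivity matrix is a standard potential for local Volt/VAR control [15]. Telescoping a squared distance to a moving comparator is the method of Zinkevich [17]. Lemma 2(iii) is a discrete form of Kato's inequality [10], and we use it as in the $L^1$ estimates of Brezis and Strauss [4]. Lemma 4 combines the energy descent of Hopfield [9] with the maximum principle, a pairing familiar from potential theory [11].

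## 3. SYSTEM MODEL AND PRELIMINARIES

This section describes the network and the devices, and collects the matrix properties that we need.

### 3.1 Power System Model

There are $n$ load buses, and possibly generator buses with fixed voltage magnitudes. Lines are lossless, with susceptances $b_{ik}=b_{ki}>0$, and $N(i)$ is the set of neighbors of bus $i$. As in [12], we linearize the reactive power flow at magnitudes $V_i$ and angle differences $\theta_{ik}$. This gives $\Delta\mathbf q=J\Delta\mathbf v$ on the load buses, where

$$J_{ii}=\sum_{k\in N(i)}b_{ik}(2V_i-V_k\cos\theta_{ik}),\qquad J_{ik}=-V_ib_{ik}\cos\theta_{ik}\quad(k\in N(i)),$$

and all other entries vanish. The matrix $J$ is held fixed over time.

**Assumption 1.** *$J$ is invertible. For each load bus $i$ and each $k\in N(i)$, we have $|\theta_{ik}|<\pi/2$ and $2V_i\ge(V_i+V_k)\cos\theta_{ik}$.*

These are the heavy loading conditions of [12, Lemma 6]. They also hold at the flat profile $V_i=1$, $\theta_{ik}=0$ of any connected network with a generator. All networks in our examples are linearized at this profile.

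Put $L=\operatorname{diag}(V)^{-1}J$ and $G=L^{-1}$. Each bus $i$ in a set $\Omega$ of size $m$ has a bank with $K_i\ge1$ steps of size $|\Delta Q_i|$. The on/off devices of [12] have $K_i=1$. Let $a_i=|\Delta Q_i|/V_i$ and $\bar x_i=K_ia_i$, with $\bar x_i=0$ outside $\Omega$.

The setting $x_i$ is the injection of the bank, measured from its lowest value and divided by $V_i$. Continuous devices take settings in

$$X=\{x:0\le x\le\bar x\}.$$

Discrete banks take settings in the subset $Z\subset X$ where $x_i$ is a multiple of $a_i$ for each $i\in\Omega$. In period $t$, the vector of deviations from the reference voltages is $Gx-d_t$. The disturbance $d_t\in\mathbb R^n$ is arbitrary.

Raising or lowering bank $i$ by one step costs $c_i^+$ or $c_i^-$. Its *price* is $p_i=(c_i^++c_i^-)/(2a_i)>0$. The *range*, the *voltage step* and the *price spread* are

$$R=\max_k\,(G\bar x)_k,\qquad s=\max_{i\in\Omega}a_iG_{ii},\qquad\kappa=p_{\max}/p_{\min}.$$

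### 3.2 Background on Grounded Laplacians

**Definition 1.** *A* grounded Laplacian *is a symmetric invertible matrix with nonpositive off-diagonal entries and nonnegative row sums.*

**Lemma 1.** *Under Assumption 1, $L$ is a grounded Laplacian.*

*Proof.* The off-diagonal entries $-b_{ik}\cos\theta_{ik}$ are symmetric and nonpositive. Row $i$ of $J$ has sum at least $\sum_{k\in N(i)}b_{ik}(2V_i-(V_i+V_k)\cos\theta_{ik})\ge0$. □

We write $\langle x,y\rangle_G=x^TGy$ and $\|x\|_G^2=x^TGx$, and call the latter the *energy* of $x$. Absolute values and inequalities of vectors are entrywise. The following facts are standard.

**Lemma 2.** *Let $L$ be a grounded Laplacian and $G=L^{-1}$.*

*(i) $G$ is positive definite.*

*(ii) If $u=Gf$ has a positive maximum, that maximum is attained at an index $i$ with $f_i>0$. In particular, $G$ is entrywise nonnegative.*

*(iii) If $\zeta\in\{-1,1\}^n$ and $\zeta_i\mu_i=|\mu_i|$ for all $i$, then $\zeta^TL\mu\ge(L\mathbf 1)^T|\mu|$.*

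*Proof.* (i) $L$ is positive semidefinite by diagonal dominance, and it is invertible.

(ii) Let $S$ be the set of maximizers. For $i\in S$, every term of

$$f_i=(L\mathbf 1)_iu_i+\sum_{j\ne i}|L_{ij}|(u_i-u_j)$$

is nonnegative. If $f$ vanished on $S$, the rows in $S$ would have zero sum and no nonzero entry outside $S$. By symmetry $L\mathbf 1_S=0$, contradicting invertibility. Taking $f\le0$ shows that $G\ge0$.

(iii) Since $L_{ij}\le0$ for $j\ne i$, we have $\zeta_i(L\mu)_i\ge(L|\mu|)_i$. Sum over $i$ and use symmetry. □

## 4. PROPOSED ONLINE CONTROL FRAMEWORK

We first formulate the problem and prove an inequality for one control step. We then derive the controllers and show how far their guarantees can be improved. Assumption 1 holds unless stated otherwise.

### 4.1 Problem Formulation

The voltage penalty is $H(v)=\lambda\sum_kh(v_k)$, where $\lambda>0$ and $h:\mathbb R\to[0,\infty]$ is closed and convex. We use three terms.

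- $h$ has *hard limit* $\delta$ if it is infinite outside $[-\delta,\delta]$.
- $h$ has *dead zone* $\delta$ if its zero set is $[-\delta,\delta]$. The quartic penalty of [12] is an example.
- A *pure band* $\delta$ has both properties.

For a function $F$ and a tolerance $\tau\ge0$, define

$$F^\tau(v)=\min_{\|e\|_\infty\le\tau}F(v+e).$$

This operation preserves closedness and convexity. It turns a pure band $\delta$ into a pure band $\delta+\tau$.

For a schedule $x=(x_0,\dots,x_T)$, the penalty and the switching cost are

$$P^\tau(x)=\sum_{t=1}^TH^\tau(Gx_t-d_t),\qquad C(x)=\sum_{t=1}^T\sum_{i\in\Omega}p_i|x_{t,i}-x_{t-1,i}|.$$

We write $P=P^0$ and $D(x)=\sum_t\|x_t-x_{t-1}\|_1$. The numbers of upward and downward steps of bank $i$ differ by at most $K_i$. Hence $P+C$ is the cost of [12], summed over time, up to a term bounded independently of $T$.

**Definition 2.** *An online controller chooses $x_t$ from $d_1,\dots,d_t$. It is $\rho$-competitive with tolerance $\tau$ if, for all disturbances and all schedules $y$ in $X$ with $y_0=x_0$,*

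$$P^\tau(x)+C(x)\le\rho\,\bigl(P(y)+C(y)\bigr)+B,$$

*where $B$ does not depend on $T$ or on the disturbances. For a randomized controller, the left side is replaced by its expectation.*

Only schedules with $P(y)<\infty$ matter, and we assume this below.

### 4.2 Energy Projection Approach

Our controllers replace the switching cost in each period's objective by the energy of the change. The next lemma shows that this still controls the true amount of switching. The optional margin $\xi$ will give the exact constant in Theorem 2.

**Lemma 3.** *Let $L$ be any grounded Laplacian, $G=L^{-1}$, and $\sigma,w>0$. Let $0\le\xi\le\min(\sigma L\mathbf 1,\bar x/2)$ and $X_\xi=\{x:\xi\le x\le\bar x-\xi\}$. Let $F:\mathbb R^n\to[0,\infty]$ be closed, convex, and finite at some point of $GX$. For $x^-\in X_\xi$, the problem*

$$\min_{x\in X_\xi}\ F^\sigma(Gx)+\frac{w}{2\sigma}\|x-x^-\|_G^2\tag{1}$$

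*has a finite value and a unique solution $x^+$. For every $y\in X$,*

$$F^\sigma(Gx^+)+w\|x^+-x^-\|_1\le F(Gy)+\frac w\sigma\langle x^+-x^-,\,y-x^+\rangle_G.\tag{2}$$

*Proof.* By scaling $F$, we may take $w=\sigma$. Suppose first that $F$ is finite everywhere, and put $\Delta=x^+-x^-$. By optimality, there are a subgradient $g\in\partial F^\sigma(Gx^+)$ and a vector $\mu$ in the normal cone of $X_\xi$ at $x^+$ such that

$$Gg+G\Delta+\mu=0.\tag{3}$$

Here $\mu_i>0$ only if $x_i^+=\bar x_i-\xi_i$, and $\mu_i<0$ only if $x_i^+=\xi_i$. Since $x^-\in X_\xi$ and $y\in X$, it follows that

$$\mu_i\Delta_i\ge0\ \text{ for all }i,\qquad\mu^T(y-x^+)\le\xi^T|\mu|.\tag{4}$$

We can therefore choose one sign vector $\zeta$ with both $\zeta_i\mu_i=|\mu_i|$ and $\zeta_i\Delta_i=|\Delta_i|$. Equation (3) gives $-g=\Delta+L\mu$, so Lemma 2(iii) yields

$$\sigma\|g\|_1\ge\sigma\zeta^T(\Delta+L\mu)\ge\sigma\|\Delta\|_1+\xi^T|\mu|.\tag{5}$$

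By the definition of $F^\sigma$ and the subgradient inequality,

$$F(Gy)\ge F^\sigma(Gy+\sigma\operatorname{sgn}g)\ge F^\sigma(Gx^+)+g^TG(y-x^+)+\sigma\|g\|_1.$$

By (3) and (4), the middle term on the right is at least $-\langle\Delta,y-x^+\rangle_G-\xi^T|\mu|$. Substituting this and (5) proves (2).

For general $F$, let $F_j(v)=\min_{v'}\{F(v')+j\|v-v'\|_1\}$. These functions are finite and convex, and they increase to $F$. Thus $v_j\to v$ implies $\liminf F_j(v_j)\ge F(v)$. By compactness of the cube, it also implies $\liminf F_j^\sigma(v_j)\ge F^\sigma(v)$.

Since $F_j\le F$, any cluster point of the minimizers for $F_j$ solves (1) and satisfies (2). Choosing $y$ with $F(Gy)<\infty$ shows that the value is finite. Uniqueness follows from strict convexity. □

### 4.3 Voltage Control Algorithm

The first controller applies (1) with $\xi=0$. For a pure band, it does nothing while the voltages stay in the widened band. Otherwise it makes the correction of least energy that returns them there.

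> **Algorithm 1** Energy projection for continuous devices.
>
> **Input:** $G$, $X$, $H$, initial setting $x_0$, tolerance $\sigma$, weight $w$.
>
> **for** $t=1,2,\dots$ observe $d_t$ and set
>
> $$x_t\leftarrow\arg\min_{x\in X}\ H^\sigma(Gx-d_t)+\frac w{2\sigma}\|x-x_{t-1}\|_G^2.$$

**Theorem 1.** *Suppose that Assumption 1 holds, devices are continuous, and $h$ has hard limit $\delta$. For every $\sigma>0$, Algorithm 1 with $w=p_{\max}$ satisfies*

$$P^\sigma(x)+C(x)\le P(y)+\kappa\Bigl(1+\frac{2\delta}\sigma\Bigr)C(y)$$

*for every schedule $y$ in $X$ with $y_0=x_0$.*

*Proof.* Let $e_t=x_t-y_t$. In period $t$, the deviations under $y_t$ are at most $\delta$, and those under $x_t$ are at most $\delta+\sigma$. The disturbance cancels in their difference, so $\|Ge_t\|_\infty\le2\delta+\sigma$. Hence

$$\begin{aligned}\langle x_t-x_{t-1},y_t-x_t\rangle_G&=-\langle e_t-e_{t-1},e_t\rangle_G-(y_t-y_{t-1})^TGe_t\\&\le\tfrac12\|e_{t-1}\|_G^2-\tfrac12\|e_t\|_G^2+(2\delta+\sigma)\|y_t-y_{t-1}\|_1.\end{aligned}$$

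Insert this in (2), with $F=H(\cdot-d_t)$, and sum over $t$. Since $e_0=0$, for any $w>0$ we obtain

$$P^\sigma(x)+wD(x)\le P(y)+w\Bigl(1+\frac{2\delta}\sigma\Bigr)D(y).\tag{6}$$

Finally, $C(x)\le p_{\max}D(x)$ and $p_{\min}D(y)\le C(y)$. □

**Remark.** Diagonal dominance can be relaxed. Suppose only that $L$ is symmetric and positive definite, with nonpositive off-diagonal entries. Choose $\omega$ with $L\omega\ge0$ and $1\le\omega_i\le\chi$, for instance a multiple of $L^{-1}\mathbf 1$. Then $\operatorname{diag}(\omega)L\operatorname{diag}(\omega)$ is a grounded Laplacian. The same proof, in the variables $\omega_ix_i$ and $v_i/\omega_i$ with tolerance $\sigma/\chi$, gives the ratio $\kappa\chi(1+2\chi\delta/\sigma)$.

### 4.4 Voltage Control with Bounded Range

If the range $R$ is used in place of $\delta$, no hard limit is needed and the prices can be arbitrary. The result of this subsection uses only the nonnegativity of $G$.

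For $i\in\Omega$, put $u_i=Rx_i/\bar x_i\in[0,R]$ and $\ell_i=p_i\bar x_i/R$. A change in $u$ costs $\sum_i\ell_i|\Delta u_i|$. Moreover $Gx=Au$, where $A_{ki}=G_{ki}\bar x_i/R$ is nonnegative with row sums at most 1.

Let $F_t(u)=H(Au-d_t)$. Starting from the virtual point $u_0=(R/2)\mathbf 1$, the controller chooses

$$u_t=\arg\min_{u\in[\sigma,R-\sigma]^\Omega}\ F_t^\sigma(u)+\frac1{2\sigma}\sum_i\ell_i(u_i-u_{t-1,i})^2.\tag{7}$$

**Theorem 2.** *Suppose that devices are continuous and the range is at most $R$, where $R\ge2\sigma>0$. For any prices and any closed convex $h\ge0$, the controller (7) satisfies*

$$P^\sigma(x)+C(x)\le P(y)+\Bigl(\frac R{2\sigma}-1\Bigr)C(y)+\frac{R}{4\sigma}\sum_{i\in\Omega}p_i\bar x_i$$

*for every schedule $y$ in $X$.*

*Proof.* Write $\langle u,u'\rangle=\sum_i\ell_iu_iu_i'$ and $B_0=\sum_ip_i\bar x_i$. Let $u_t^*$ represent $y_t$, and let a tilde denote subtraction of $(R/2)\mathbf 1$.

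Apply Lemma 3 to the grounded Laplacian $\operatorname{diag}(\ell)$ and the variables $\ell_iu_i$, with $\xi=\sigma\ell$ and $w=1$. This gives

$$F_t^\sigma(u_t)+\sum_i\ell_i|u_{t,i}-u_{t-1,i}|\le F_t(u_t^*)+\frac1\sigma\langle\tilde u_t-\tilde u_{t-1},\,\tilde u_t^*-\tilde u_t\rangle.$$

Since $\|Ae\|_\infty\le\|e\|_\infty$, we have $H^\sigma(Gx_t-d_t)\le F_t^\sigma(u_t)$.

Now sum over $t$. Since $\tilde u_0=0$, we have $\sum_t\langle\tilde u_t-\tilde u_{t-1},\tilde u_t\rangle\ge\frac12\langle\tilde u_T,\tilde u_T\rangle\ge0$. Summation by parts and the bound $\|\tilde u_t\|_\infty\le R/2-\sigma$ give

$$\begin{aligned}\sum_{t=1}^T\langle\tilde u_t-\tilde u_{t-1},\tilde u_t^*\rangle&=\langle\tilde u_T,\tilde u_T^*\rangle-\sum_{t=1}^{T-1}\langle\tilde u_t,u_{t+1}^*-u_t^*\rangle\\&\le(R/2-\sigma)\bigl(B_0/2+C(y)\bigr).\end{aligned}$$

Starting from $x_0$ instead of the virtual point costs at most $B_0/2$ more. The constants add up to $RB_0/(4\sigma)$. □

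### 4.5 Voltage Control with Discrete Banks

For discrete banks, we compute a continuous schedule and follow it with simulated relays. A relay acts when its own bus voltage differs from that of the continuous schedule by a threshold $\alpha>s/2$. Only the net change in each period is executed.

> **Algorithm 2** Following a continuous schedule with discrete banks.
>
> **Input:** $z_0=x_0\in Z$, threshold $\alpha$, and $x_1,x_2,\ldots\in X$, revealed online.
>
> Maintain $z\in Z$, $x\in X$ and $u=G(z-x)$. Bank $i$ is *high* if $u_i\ge\alpha$ and $z_i>0$. It is *low* if $u_i\le-\alpha$ and $z_i<\bar x_i$.
>
> **for** $t=1,2,\dots$
>
> 1. Slide $x$ along the segment from $x_{t-1}$ to $x_t$.
> 2. Whenever a bank is high or low, pause. Lower a high bank or raise a low bank by one step, and repeat until there is none.
> 3. When $x=x_t$ and no bank is high or low, output $z_t\leftarrow z$.

**Lemma 4.** *Let $\beta=\alpha/(\alpha-s/2)$. Algorithm 2 satisfies $\|G(z_t-x_t)\|_\infty<\alpha$ for all $t$, and $D(z)\le\beta D(x)$. It makes at most $\frac32\beta\|\bar x\|_1/\min_ia_i$ steps per period.*

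*Proof.* If $\max_ku_k\ge\alpha$, then by Lemma 2(ii) the maximum is attained at a bus with $z_i>x_i\ge0$. That bus has a bank, and the bank is high. The same argument applies to $-u$. Thus $\|u\|_\infty<\alpha$ whenever no bank is high or low.

Let $E=\frac12\|z-x\|_G^2$, which is initially zero. During sliding, $E$ grows by at most $\alpha$ per unit of $\ell_1$ distance. A step of bank $i$ changes $E$ by

$$-a_i|u_i|+\tfrac12a_i^2G_{ii}\le-a_i(\alpha-s/2).$$

Since $E\ge0$, this proves termination and $D(z)\le\beta D(x)$.

At the start of a period, $E=\frac12u^T(z-x)\le\frac12\alpha\|\bar x\|_1$. Sliding adds at most $\alpha\|\bar x\|_1$, which gives the bound on the number of steps. □

**Theorem 3.** *Suppose that Assumption 1 holds, $x_0\in Z$, $\sigma>0$ and $\alpha>s/2$. If $h$ has hard limit $\delta$, there is a deterministic online controller with settings $z_t\in Z$ such that*

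$$P^{\sigma+\alpha}(z)+C(z)\le P(y)+\kappa\beta\Bigl(1+\frac{2\delta}\sigma\Bigr)C(y)$$

*for every schedule $y$ in $X$ with $y_0=x_0$. For arbitrary closed convex $h\ge0$ and $R\ge2\sigma$, the same holds with coefficient $\kappa\beta(R/(2\sigma)-1)$ and an additive constant.*

*Proof.* Run Algorithm 1 with $w=\beta p_{\max}$ and pass its output to Algorithm 2. By Lemma 4, $P^{\sigma+\alpha}(z)\le P^\sigma(x)$ and $C(z)\le wD(x)$. Now apply (6). For the second claim, use Theorem 2 with every price replaced by $\beta p_{\max}$. □

### 4.6 Lower Bounds

The lower bound hides the identity of the banks that the hindsight schedule has switched, and reveals it slowly. The controller must then follow a random walk, and pays in proportion to its variance.

**Theorem 4.** *Let $h$ have dead zone $\delta$, let $0<\sigma<\delta$, and let $\rho<\delta/\sigma-1$. There are a weight $\lambda$ and a network satisfying Assumption 1, with $\kappa=1$ and $R\le2\delta$, on which no controller is $\rho$-competitive with tolerance $\sigma$. This holds even if the controller is randomized and continuous, while the hindsight schedule only turns banks fully on or off.*

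*Proof.* Fix a small $\epsilon>0$ and large integers $M,N$. Put

$$R=2(\delta-\epsilon),\qquad\eta=R/M,\qquad r=\sigma+3\epsilon+\eta,\qquad U=2^NM.$$

*The network.* There are $2U$ device buses, each joined to a generator by unit susceptance. Each has $\bar x_i=R$ and $p_i=1$, and is initially off. For each nonempty set $S$ of device buses, add two buses $S^+$ and $S^-$ without devices. Join each of them to every member of $S$ by susceptance $\gamma$. Then $L\mathbf 1=\mathbf 1_\Omega$, so the range is $R$.

Write $x(S)$ for the mean of $x$ over $S$. The entry of $Gx$ at $S^\pm$ is the mean of its entries on $S$. Eliminating these buses leaves the matrix $I+O(\gamma)$ on $\Omega$. We may therefore fix $\gamma>0$ so that, for all $x\in X$,

$$|(Gx)_i-x_i|\le\epsilon\quad(i\in\Omega),\qquad|(Gx)_{S^\pm}-x(S)|\le\epsilon.$$

By default the disturbance at a bus is $R/2$, which gives zero penalty there for every $x\in X$. To *pin* $S$ at a value $W$, set the disturbances at $S^\pm$ to $W\pm R/2$. If $x(S)=W$, these two buses have zero penalty. If $|x(S)-W|>\sigma+3\epsilon$, one of them deviates by more than $\delta+\sigma+\epsilon$, and we call the period *bad*. Choose $\lambda$ so that $\lambda h(\pm(\delta+\epsilon))\ge UR$. A bad period then costs the controller at least $UR$.

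*One round.* Select $U$ banks that are in the same state in the hindsight schedule $y$. We assume that they are off; otherwise, reflect their settings and the pinned values about $R/2$. Label them by a uniformly random bijection with $\{-1,1\}^N\times\{1,\dots,M\}$.

Let $W_0$ be the multiple of $\eta$ in $[\sigma,\sigma+\eta)$. For a sign string $\pi$, let $W(\pi)$ be the endpoint of the walk that starts at $W_0$, takes steps $\eta\pi_1,\eta\pi_2,\dots$, and stops on reaching $0$ or $R$. For uniformly random signs, this walk is a martingale.

At the start of the round, $y$ turns on bank $(\pi,j)$ exactly when $j\eta\le W(\pi)$. This costs $UW_0$. Let $S_\pi$ be the set of banks whose label begins with $\pi$. The martingale property gives $y(S_\pi)=W(\pi)$ for every prefix $\pi$. In period $k=0,\dots,N$ of the round, pin each $S_\pi$ with $|\pi|=k$ at $W(\pi)$. The schedule $y$ pays nothing further.

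*The cost of the controller.* Condition on its random choices and on all earlier rounds. Let $x^k$ be its setting in period $k$, and let $I_k$ indicate that this period is bad. Define

$$\psi(e)=\begin{cases}e^2/(2r),&|e|\le r,\\|e|-r/2,&|e|>r,\end{cases}\qquad\Psi_k=2^{-k}\sum_{|\pi|=k}\psi\bigl(x^k(S_\pi)-W(\pi)\bigr).$$

The function $\psi$ is convex and 1-Lipschitz. With sums over strings $\pi'$ of length $k+1$,

$$\begin{aligned}\frac1U\|x^{k+1}-x^k\|_1&\ge2^{-k-1}\sum_{\pi'}|x^{k+1}(S_{\pi'})-x^k(S_{\pi'})|\\&\ge2^{-k-1}\sum_{\pi'}\psi\bigl(x^k(S_{\pi'})-W(\pi')\bigr)-\Psi_{k+1}.\end{aligned}\tag{8}$$

Let $\pi$ be the prefix of $\pi'$ of length $k$. Given all the sets of levels $0,\dots,k$, the setting $x^k$ is determined and $S_{\pi'}$ is a uniformly random half of $S_\pi$. By Jensen's inequality, replacing $x^k(S_{\pi'})$ by $x^k(S_\pi)$ cannot increase the expectation of the last sum in (8).

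The two extensions of $\pi$ have values $W(\pi)\pm c$, where $c\in\{0,\eta\}$. The mean of $\psi(e+c)$ and $\psi(e-c)$ is always at least $\psi(e)$. It equals $\psi(e)+c^2/(2r)$ when $|e|\le r-\eta$, which is the case for $e=x^k(S_\pi)-W(\pi)$ unless period $k$ is bad. Let $\nu_k\le\eta^2$ be the mean squared increment of the walk at step $k+1$. Then

$$\frac1U\,\mathbb E\|x^{k+1}-x^k\|_1\ge\mathbb E\Bigl[\Psi_k-\Psi_{k+1}+(1-I_k)\frac{\nu_k}{2r}\Bigr].$$

We have $\Psi_0\ge0$, $\Psi_N\le r/2+RI_N$, and $\nu_k/(2r)\le R$. Sum over $k<N$ and add the penalties, which total at least $UR\sum_{k\le N}I_k$. The expected cost of the round is at least

$$U\Bigl(\frac1{2r}\sum_{k<N}\nu_k-\frac r2\Bigr).$$

The sum of the $\nu_k$ is the variance of the walk after $N$ steps. It tends to $W_0(R-W_0)$ as $N\to\infty$. Dividing by $UW_0$, and then letting $\epsilon\to0$ and $M\to\infty$, gives the limit

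$$\frac{2\delta-\sigma}{2\sigma}-\frac12=\frac\delta\sigma-1.$$

Fix parameters for which the ratio exceeds $\rho$. The disturbances do not depend on the controller, and repeating the rounds defeats any additive constant. □

**Corollary 1.** *Consider continuous devices under Assumption 1, with tolerance $\sigma$.*

*(i) Over all convex penalties and all networks of range at most $R$, where $R\ge4\sigma$, the optimal competitive ratio is exactly $R/(2\sigma)-1$.*

*(ii) For a pure band $\delta>\sigma$, over all networks with $\kappa=1$, the optimal ratio lies between $\delta/\sigma-1$ and $2\delta/\sigma+1$.*

*Proof.* Combine Theorems 1, 2 and 4, taking a dead zone $R/2$ for (i). □

The next proposition examines the remaining hypotheses of Theorems 1 and 3. Part (b) adapts the Hadamard construction for convex body chasing [5].

**Proposition 1.** *Let $h$ be a pure band $\delta$. In each case below, there are instances with arbitrarily many banks $m$ on which the stated bound holds.*

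*(a) For on/off banks with $\kappa=1$, any given step $s\le4\delta$, and tolerance $\tau<s/2$, every deterministic controller has ratio at least $m-1$. Every randomized controller has ratio $\Omega(\log m)$.*

*(b) If $G$ is only required to be symmetric, positive definite and nonnegative, every continuous controller with tolerance $\sigma<\delta$ has ratio $\Omega((1-\sigma/\delta)\sqrt m)$, even for $\kappa=1$.*

*(c) Under Assumption 1 with unrestricted prices, every continuous controller with tolerance $\sigma\le\delta/4$ has ratio $\Omega(\log m)$.*

*Proof.* (a) Join a hub to a generator and to $m$ leaves by unit susceptances. Give each leaf a bank with $a=s/2$ and unit price. If $N$ banks are on, $Gz$ equals $aN$ at the hub and $aN+z_j$ at leaf $j$.

To request leaf $j$, use disturbance $a(m-1)-\delta$ at the hub, $am+\delta$ at $j$, and $a(m-\frac12)$ at the other leaves. Since $\tau<a$, the hub forces $N\le m-1$, and leaf $j$ forces $N+z_j/a\ge m$. Thus exactly $m-1$ banks must be on, including bank $j$. Every such configuration satisfies the original band, because $a/2\le\delta$.

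This is paging with $m$ pages and a cache of size $m-1$. Its deterministic ratio is at least $m-1$ [14], and its randomized ratio is at least $\sum_{j<m}1/j$ [7].

(b) Let $\mathbf 1,\phi_1,\dots,\phi_{m-1}$ be the rows of a Hadamard matrix, and let $A$ have rows $\mathbf 1+\phi_k$. For large $\Lambda$, the nonnegative matrix

$$G=\begin{pmatrix}I&A^T\\A&\Lambda I\end{pmatrix}$$

is positive definite. Place devices with $\bar x_i=2\delta$ and unit price at the first $m$ buses. Let $x^c$ be the center of $X$, and take $Gx^c$ as the default disturbance.

In each round, draw independent uniform signs $\zeta_k$ and move $y$ to $x^c+\frac\delta m\sum_k\zeta_k\phi_k\in X$. Then $A(y-x^c)=\delta\zeta$. By Cauchy–Schwarz, $\|y-x^c\|_1\le\delta\sqrt m$, so the round costs $y$ at most $2\delta\sqrt m$.

In period $k$ of the round, shift the disturbance at bus $m+k$ by $2\delta\zeta_k$. The schedule $y$ stays in the band. The controller must reach $\zeta_k(A(x-x^c))_k\ge\delta-\sigma$, and with probability at least $1/2$ this quantity was nonpositive beforehand. The entries of $A$ are at most 2, so the controller's expected cost per round is at least $(m-1)(\delta-\sigma)/4$.

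(c) Let $m=2^N$. Take a path of $m+1$ load buses, fed from one end, with reactances chosen so that $G_{ij}=33^{\min(i,j)}$. For $j\le m$, let $p_j=33^j$ and $u_j=p_jx_j\in[0,2\delta]$. Switching costs $\|\Delta u\|_1$, and

$$0\le(Gx)_i-\sum_{j\le i}u_j\le\delta/16.$$

In each round, $y$ turns on one uniformly random bank and turns off the previous one, at cost at most $4\delta$. The dyadic intervals containing the new bank are revealed in decreasing order of size. For the interval $[l,l']$, use disturbance $3\delta$ at $l'$, $-15\delta/16$ at $l-1$ if $l>1$, and $\delta$ elsewhere. The schedule $y$ stays in the band.

The constraints at $l-1$, $l'$ and $l'+1$ force the controller to satisfy

$$2\delta-2\sigma-\delta/8\le\sum_{j=l}^{l'}u_j\le2\delta+\sigma.$$

The next interval is a random half, whose expected sum is at most $\delta+\sigma/2$. Each halving therefore costs at least $7\delta/8-5\sigma/2\ge\delta/4$ in expectation. The ratio is at least $N/16$. □

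### 4.7 Complexity Analysis and Comparison

Algorithm 1 solves one convex program per period, which is a quadratic program for a pure band. In the variables $v=Gx$, the energy is $(v-v_{t-1})^TL(v-v_{t-1})$ and the capacity constraints are $0\le Lv\le\bar x$. The program therefore has the sparsity of the network.

Given $G$ and $G(x_t-x_{t-1})$, each step of Algorithm 2 takes $O(n)$ arithmetic operations. For on/off banks with equal $a_i$ and $\alpha=s$, there are at most $3m$ steps per period.

For a pure band, the algorithm of [3] applies with $\epsilon=\sigma/R$. The guarantees for continuous devices compare as follows.

| Controller | Tolerance | Competitive ratio |
|---|---|---|
| General chasing [13] | none | $O(m)$ |
| Positive body chasing [3] | $\sigma$ | $O\bigl((R/\sigma)\log(mR/\sigma)\bigr)$ |
| Theorem 2, for $R\ge4\sigma$ | $\sigma$ | $R/(2\sigma)-1$, with an additive constant |
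| Theorem 1 | $\sigma$ | $\kappa(1+2\delta/\sigma)$ |

The networks in Theorem 4 are very large. The theorem limits guarantees that hold uniformly over networks, and a particular grid may admit a smaller ratio.

## 5. NUMERICAL EXAMPLES

Both examples are computed by hand. No simulation of the nonlinear power flow was performed.

First, take a path of three load buses with a generator at each end. With all susceptances equal to $1/4$, in arbitrary units,

$$G=\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix}.$$

Buses 1 and 3 have on/off banks of unit size, initially off, with symmetric switching costs $p_1<p_3$. The penalty is a pure band $\delta=3/2$. The disturbance is $(\frac32,\frac72,\frac32)$ in odd periods and $(-\frac12,\frac32,\frac32)$ in even periods.

Turning on bank 3 satisfies the band forever. A controller that minimizes each period's cost turns on the cheaper bank 1 in every odd period, and turns it off in every even period. It does so for any tolerance below 2, so its ratio is unbounded.

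Algorithm 1 with $\sigma=0.2$ moves $(x_1,x_3)$ to $(0.45,0.45)$, then $(0.25,0.45)$, then $(0.35,0.55)$. It converges geometrically to $(0.15,0.75)$, with total movement $2.1$. Here $s=3$, so Algorithm 2 with $\alpha=1.7$ has $\beta=8.5$. The resulting on/off controller has tolerance $1.9$ and makes at most 17 operations over any horizon.

Second, consider the ranges used in [12], where deviations of $0.02$ p.u. are desired and deviations of $0.05$ p.u. are acceptable. Take any network satisfying Assumption 1 with operating voltages in $[0.95,1.05]$ p.u. Suppose that its banks are identical and that one step moves a voltage by at most $0.005$ p.u.

Then $\kappa<1.11$, and Theorem 3 applies with $\delta=\sigma=0.02$, $\alpha=0.01$ and $\beta\le4/3$. If some schedule keeps every bus in the desired range, the online controller keeps every bus in the acceptable range. It uses at most $4.5$ times as many operations as that schedule, however large the network is.

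## 6. CONCLUSIONS AND FUTURE WORK

We studied the voltage control cost of [12] over an arbitrary sequence of disturbances, in the linearized lossless model. Minimizing it one period at a time can cause unbounded unnecessary switching. Minimizing the energy of each correction, with a small voltage tolerance, gives competitive ratios that do not depend on the size of the network. For continuous devices with range $R\ge4\sigma$, we determined the optimal worst-case ratio exactly. For discrete banks, we located the required tolerance at half a voltage step.

Three questions remain open. The bounds in Corollary 1(ii) differ asymptotically by a factor of two. Theorem 1 is linear in the price spread, while the construction in Proposition 1(c) shows only that a factor $\log\log\kappa$ is necessary. Finally, the analysis does not cover line losses, tap changers, or a Jacobian that changes with the operating point.
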